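\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\NN}{\mathbb N}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\EE}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Second-order optimal sequential tests yield\\ second-order log-optimal e-processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ram and Ramdas recently showed that sequential tests which stop after about $\log(1/\alpha)/I$ observations can be aggregated into an e-process whose logarithm grows at rate $I$. Their theorem and its successors concern only this leading term. In this paper, we carry over the next term as well. For i.i.d.\ data and an arbitrary composite null, we build one e-process $M$ from the tests alone. Under every alternative for which the level-$e^{-b}$ test satisfies $I\,\EE[\tau_b]\le b+r(b)$, with $r$ concave and sublinear, it satisfies
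$\EE[\log M_t]\ge It-(1+o(1))(r(It)+\log\log t)$.
No nestedness or concentration of the tests is assumed. Under a regularity condition on the alternative we also prove a converse. Hence, whenever $r$ dominates $\log\log$, tests and e-processes attain exactly the same second-order terms, and second-order optimal tests make $M$ second-order log-optimal. The original WAIT aggregates cannot satisfy such a theorem, and without the i.i.d.\ assumption no aggregate can.
\end{abstract}

\section{Introduction}

A sequential test is judged by how soon it rejects, and an $e$-process by how fast it grows. One direction between the two is classical: by Ville's inequality \cite{Ville}, stopping an $e$-process when it reaches $e^b$ gives a test of level $e^{-b}$. Ram and Ramdas \cite{RR} supplied the other direction. Given tests $\tau_b$ of level $e^{-b}$ for a null class $\PP$, they form a weighted sum $\sum_b w_b\ind{\tau_b\le t}$, called a WAIT $e$-process. Their main theorem says that if $\tau_b/b\to1/I$ almost surely under an alternative $Q$, then for suitable weights the logarithm of this sum is $It+o(t)$ almost surely. They leave open the second-order terms, nonasymptotic lower bounds, and optimality over a whole class of alternatives.

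Good procedures usually share the same leading term, so it is the second-order term that tells them apart. For example, in a one-parameter exponential family, mixture tests have $I\,\EE_Q[\tau_b]=b+\frac12\log b+O(1)$, which is minimax optimal over an interval of alternatives \cite{PS,Pollak}. One would like the aggregate of these tests to have expected logarithm close to $It-\frac12\log t$. We will see that no WAIT process does, because a nondecreasing $e$-process falls about $\log t$ short of $It$ infinitely often, whichever tests it is built from.

We therefore construct a different aggregate. Define the \emph{excess} of a family of tests $\tau$ and the \emph{regret} of a process $E$ by
\[
\Exc_b(\tau):=I\,\EE_Q[\tau_b]-b,\qquad \Reg_t(E):=It-\EE_Q[\log E_t].
\]
For i.i.d.\ data, our aggregate $M$ satisfies
\[
\Exc_b(\tau)\le r(b)\ \text{ for large }b
\quad\Longrightarrow\quad
\Reg_t(M)\le(1+o(1))\bigl(r(It)+\log\log t\bigr).
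\]
The construction does not use $\PP$, $Q$, $I$ or $r$, so the implication holds at all alternatives at once. The main difficulty is that a test delivers a fixed amount of evidence at a random time, of which we control only the mean, whereas $M$ must perform well at every fixed time. Starting a new test on the observations that the first one did not need would incur the excess a second time. We avoid this with an entropy inequality for stopping times, which lets each unused observation earn the \emph{average} rate of a much longer experiment.

\subsection*{Related work}

Sums of rejection indicators were used by Ruf, Larsson, Koolen and Ramdas \cite{Ruf} to obtain divergent $e$-processes, and \cite{RR} chose levels and weights that make them first-order optimal. For nested tests these sums are calibrated anytime $p$-values. The logarithmic cost of calibrating a running maximum is well known \cite{Dawid,Shafer}.

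For i.i.d.\ data, the first-order theory has since been developed much further. Ram and Ramdas \cite{RRgrowth} identified the best growth rate against an arbitrary null. Ramdas \cite{Ramdas}, and concurrently Degenne and Serr\'e \cite{DS}, showed that this rate also governs the best expected sample size, and characterized the classes of alternatives on which a single procedure attains it. Both papers extract fixed-sample evidence from a test by restarting it on fresh data. We borrow this device, but only as a safeguard against very late rejections. These results relate tests and $e$-processes up to errors $o(b)$ and $o(t)$, and those errors are our subject.

Beyond first order, the closest work is by Corenflos \cite{Corenflos}, who compares $e$-processes with the best fixed-sample $e$-variables. His general upper bound on the loss up to time $T$ is $\log(T+1)$, and in a Gaussian model he shows that the loss is of order $\log\log T$. His lower bound will show that our $\log\log t$ term is needed.

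Our tools descend from Han's inequality \cite{Han}, from the exponential bounds for $U$-statistics given by Hoeffding's and Finner's inequalities \cite{Hoeffding,Finner} (see also \cite{Ai}), and from the use of reverse martingales in sequential inference \cite{MR}.

\subsection*{Contributions}
\begin{enumerate}
\item We prove a nonasymptotic, second-order aggregation theorem for arbitrary i.i.d.\ nulls. Its only hypothesis is a bound on mean stopping times (Theorem~\ref{thm:main}).
\item We prove a converse that turns regret back into excess with the same coefficient (Theorem~\ref{thm:converse}). We also show that thresholding $M$ recovers the second-order term of the original tests (Theorem~\ref{thm:threshold}).
\item We deduce that, for regular alternatives and second-order terms larger than $\log\log$, optimality of tests and log-optimality of $e$-processes agree to second order (Corollaries~\ref{cor:class} and~\ref{cor:point}).
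\item We show that the theorem fails for WAIT aggregates (Proposition~\ref{prop:wait}) and fails for dependent data (Example~\ref{ex:dependent}).
\end{enumerate}

Section~\ref{sec:setup} defines the aggregate and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:terms} compares it with WAIT aggregation, Section~\ref{sec:opt} treats optimality, and Section~\ref{sec:end} concludes. The examples and all proofs are in the appendix.

\section{Problem setup and symmetrized aggregation}\label{sec:setup}

Let $X_1,X_2,\dots$ be i.i.d.\ observations in a measurable space, with natural filtration $(\FF_t)$ and $\FF_0$ trivial. We write $X_{i:j}=(X_i,\dots,X_j)$ and use one letter for a law and for its i.i.d.\ product. The null $\PP$ is any nonempty set of laws.

\begin{definition}
A \emph{family of tests} is a sequence of stopping times $\tau=(\tau_b)_{b\in\NN}$ with $P(\tau_b<\infty)\le e^{-b}$ for all $P\in\PP$. An \emph{$e$-process} is a nonnegative adapted process $E$ with $\EE_P[E_\sigma]\le1$ for all $P\in\PP$ and all finite stopping times $\sigma$. Its \emph{threshold tests} are $T_b(E):=\inf\{t:E_t\ge e^b\}$.
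\end{definition}

\begin{definition}
An \emph{$n$-sample $e$-variable} is a nonnegative measurable function of $X_{1:n}$ with mean at most one under every $P\in\PP$. An \emph{$n$-score} is a bounded function $g$ such that $e^g$ is an $n$-sample $e$-variable.
\end{definition}

For a bounded function $f$ of $X_{1:n}$ and $t\ge n$, let $\av f_t$ be the average of $f$ over all $t!$ orderings of $X_{1:t}$. This is the $U$-statistic with kernel $f$, and $\av{\av f_u}_t=\av f_t$ for $n\le u\le t$. Under any i.i.d.\ law, $(\av f_t)_{t\ge n}$ is a reverse martingale that converges almost surely to $\EE[f]$.

Our key lemma converts evidence collected at a stopping time into evidence at a fixed time. It is a stopping-time form of Han's inequality.

\begin{lemma}\label{lem:stopped}
Let $k,m\ge1$ and $n=k+m$. Let $\sigma\le k$ be a stopping time, $h$ an $\FF_\sigma$-measurable $k$-score, and $g$ an $m$-score. Then
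\[
\frac nk\Bigl\langle\, h+\frac{k-\sigma}{m}\,g(X_{k+1:n})\Bigr\rangle_n
\]
is an $n$-score.
\end{lemma}

Each of the $k-\sigma$ unused observations is credited with $g/m$. When $k-\sigma$ is much smaller than $m$, only a small fraction of the regret of $g$ is paid. The factor $n/k$ returns the $m$ observations that were borrowed to evaluate $g$.

We also need to continue a score beyond its own horizon. At a fixed time, the next lemma is a case of Finner's inequality \cite{Finner} and holds without the term $-1$.

\begin{lemma}\label{lem:extend}
If $g$ is an $n$-score, then $\ind{t\ge n}\exp\bigl(\frac tn\av g_t-1\bigr)$ is an $e$-process.
\end{lemma}

We now build the aggregate of a family $\tau$ in three steps. Note that $\tau_b\ge1$, because $\FF_0$ is trivial. Put $v_k(b):=k/(k+b)^2$, so that $\sum_{b\ge1}v_k(b)\le1$.

\medskip\noindent\textbf{Step 1: a deadline.}
Given $k$, let $a=\lfloor k^{1/7}\rfloor$ and take $\lfloor k/a^2\rfloor$ consecutive blocks of length $a^2$ from $X_{1:k}$. In block $j$, run $\tau_a$, restart it after each rejection, and let $N_j$ be the number of rejections inside the block. Set
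\[
F_k:=\sum_j a(N_j-1),\qquad h_{k,b}:=b\,\ind{\tau_b\le k\text{ or }F_k\ge b}-\log3 .
\]
Thus $F_k$ offers a second chance to reject if $\tau_b$ has not stopped by time $k$.

\medskip\noindent\textbf{Step 2: credit for unused observations.}
Starting from $g_1:=0$, define recursively
\begin{align}
Z_{k,m,b}&:=h_{k,b}+\frac{(k-\tau_b)^+}{m}\,g_m(X_{k+1:k+m}),\label{eq:Z}\\
g_n&:=\log\Bigl(\frac12+\frac12\sum_{b=1}^{k^2}v_k(b)\exp\bigl(\tfrac nk\av{Z_{k,m,b}}_n\bigr)\Bigr)
\quad\text{with }k=\lceil n/2\rceil,\ m=\lfloor n/2\rfloor.\label{eq:g}
\end{align}

\medskip\noindent\textbf{Step 3: mixing.}
For integers $k\ge17$, $1\le m\le k$ and $1\le b\le k^2$, let
\[
w(k,m,b):=\frac{v_k(b)}{k^2\log k\,(\log\log k)^2}.
\]
The weight given to $k$ follows the iterated-logarithm schedule of \cite{RR}. The \emph{symmetrized aggregate} of $\tau$ is the finite sum
\begin{equation}\label{eq:M}
M_t:=\frac12+\frac12\sum_{(k,m,b):\,k+m\le t}w(k,m,b)\exp\Bigl(\frac tk\av{Z_{k,m,b}}_t-1\Bigr).
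\end{equation}

\begin{proposition}\label{prop:valid}
For every family of tests, each $g_n$ is an $n$-score and $M$ is an $e$-process.
\end{proposition}

\section{The Second-Order Aggregation Theorem}\label{sec:main}

\begin{definition}
A \emph{gauge} is a nondecreasing concave function $r:[0,\infty)\to[1,\infty)$ with $r(x)=o(x)$.
\end{definition}

A gauge satisfies $r(cx)\le\max(1,c)\,r(x)$ for $c>0$. We write
\[
\delta_t:=r(t^{1/7})/t^{1/7},\qquad \Lambda(t):=\log\log t+2\log\log\log t,
\]
and note that $\delta_t\to0$.

\begin{theorem}\label{thm:main}
Let $M$ be the aggregate \eqref{eq:M} of a family of tests $\tau$. Let $Q$ be any law and let $I\in(0,\infty)$.
\begin{enumerate}
\item Suppose that, for a gauge $r$ and some $b_0\in\NN$,
\begin{equation}\label{eq:H}
I\,\EE_Q[\tau_b]\le b+r(b)\qquad\text{for all }b\ge b_0 .
\end{equation}
Then there is a constant $C$, depending only on $(I,r,b_0)$, such that for all $t\ge16$,
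\begin{equation}\label{eq:nonasym}
\Reg_t(M)\le r(It)+\Lambda(t)+4\log r(t)+C\sqrt{\delta_t}\,r(t)+C .
\end{equation}
In particular, as $t\to\infty$,
\begin{equation}\label{eq:main}
\boxed{\ \EE_Q[\log M_t]\ \ge\ It-(1+o(1))\bigl(r(It)+\log\log t\bigr).\ }
\end{equation}
\item Suppose that $\limsup_b\EE_Q[\tau_b]/b\le1/I$, or that $\tau_b/b\to1/I$ in $Q$-probability. Then $\liminf_t t^{-1}\log M_t\ge I$ almost surely under $Q$. If $I=\inf_{P\in\PP}\KL(Q\|P)$, then $t^{-1}\log M_t\to I$ almost surely.
\end{enumerate}
\end{theorem}

Part 1 is the new content. It says that the excess of the tests reappears as regret with coefficient one. It does not require $I$ to be the optimal rate, and it is uniform over all alternatives that satisfy \eqref{eq:H}. Part 2 records that $M$ keeps the full almost-sure rate of \cite{RR}, under weaker assumptions on the tests.

The proof isolates, for each time $n$, the terms of \eqref{eq:M} in which $k$ is slightly below $n$ and $b$ is slightly below $Ik$. The outcome is the following proposition, in which $1/p$ is the relative precision.

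\begin{proposition}\label{prop:anchor}
Assume \eqref{eq:H}. There are $n_1$ and $C$, depending only on $(I,r,b_0)$, such that for $n\ge n_1$ and $4\le p\le n^{1/3}$ there is an $n$-score $V=V_{n,p}$ with the following properties.
\begin{enumerate}
\item $In-\EE_Q[V]\le r(In)+C(1/p+p\delta_n)\,r(n)+C$.
\item $\log M_t\ge\frac tn\av V_t-\Lambda(n)-4\log p-C$ for all $t\ge n$.
\item For fixed $p$ and all large $n$, we have $V\ge-In$ and $Q\bigl(V<(1-1/p)In\bigr)\le n^{-6}$.
\end{enumerate}
\end{proposition}

\section{Gauges and the Cost of WAIT Aggregation}\label{sec:terms}

The table lists what \eqref{eq:nonasym} gives for three common sizes of the excess.

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Excess of the tests is at most & Regret of $M$ is at most\\ \midrule
$O(1)$ & $\log\log t+2\log\log\log t+O(1)$\\
$\gamma\log b+O(1)$ & $\gamma\log t+O(\log\log t)$\\
$\gamma b^{\theta}+O(1)$, \ $0<\theta<1$ & $(1+o(1))\,\gamma\,(It)^{\theta}$\\
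\bottomrule
\end{tabular}
\end{center}

WAIT processes are nondecreasing. The next result shows that they cannot match the first row, nor the second row when $\gamma<1$, for any choice of levels and weights. This includes the mixture tests of the introduction, where $\gamma=1/2$.

\begin{proposition}\label{prop:wait}
Suppose that $I=\KL(Q\|P_*)\in(0,\infty)$ for some $P_*\in\PP$. Then every nondecreasing $e$-process $E$ satisfies
\[
\limsup_{t\to\infty}\frac{\Reg_t(E)}{\log t}\ge1
\qquad\text{and}\qquad
\limsup_{b\to\infty}\frac{\Exc_b(T(E))}{\log b}\ge1 .
\]
\end{proposition}

Two features of Theorem~\ref{thm:main} are unavoidable. First, the theorem of \cite{RR} allows arbitrary dependence, and ours does not. Example~\ref{ex:dependent} gives dependent data for which the tests have excess one, yet every $e$-process has regret at least $\log t$ infinitely often under almost every alternative. Second, the coefficient of $\log\log t$ in the uniform bound \eqref{eq:nonasym} cannot be lowered. Example~\ref{ex:loglog} deduces this from \cite{Corenflos}.

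\section{Second-Order Notions of Optimality}\label{sec:opt}

To conclude that optimal tests give an optimal $e$-process, we must show that a smaller regret would lead to better tests. This requires control of the overshoot of a threshold, for which we use the following condition.

\begin{definition}
An alternative $Q$ is \emph{regular} if $I=I(Q):=\inf_{P\in\PP}\KL(Q\|P)$ lies in $(0,\infty)$ and is attained at some $P_*\in\PP$ for which $\log(dQ/dP_*)$ has finite variance under $Q$.
\end{definition}

In this section, excess and regret are measured with $I=I(Q)$. The minimizer $P_*$ need not be unique, and $\PP$ need not be convex. The following lemma runs in the direction opposite to Lemma~\ref{lem:stopped}: it turns evidence at a fixed time into a bound on a mean stopping time.

\begin{lemma}\label{lem:passage}
Let $Q$ be regular, $n\ge4$, $\varepsilon\in(0,1/2]$ and $\eta\in(0,1]$. Let $V\ge-In$ be an $n$-score with $Q(V<(1-\varepsilon)In)\le n^{-6}$. Put $\beta:=(1+\eta)In$ and $T:=\inf\{t\ge n:\frac tn\av V_t\ge\beta\}$. Then
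\[
I\,\EE_Q[T]\le\beta+(1+\eta)(1+4\varepsilon)\bigl(In-\EE_Q[V]\bigr)+C_Q/\eta,
\]
where $C_Q$ depends only on $I$ and on the variance of $\log(dQ/dP_*)$.
\end{lemma}

Its first consequence is that passing from tests to $M$ and back to tests preserves the excess.

\begin{theorem}\label{thm:threshold}
If $Q$ is regular and \eqref{eq:H} holds, then $\Exc_b(T(M))\le(1+o(1))\bigl(r(b)+\log\log b\bigr)$.
\end{theorem}

Its second consequence is a converse to Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:converse}
For each $n$, let $E_n$ be an $n$-sample $e$-variable. There is a family of tests $\tau'$, built from $(E_n)$ alone, with the following property. For every regular $Q$ with $\Reg_n(E)=o(n)$ and every $\gamma>0$, there is $q\in(0,1/I)$ such that, as $b\to\infty$,
\[
\Exc_b(\tau')\le(1+\gamma)\,\Reg_{\lceil qb\rceil}(E)+O(1).
\]
\end{theorem}

Together, these theorems show that tests and $e$-processes attain the same second-order terms over a class of alternatives. This refines the first-order equivalence of \cite{Ramdas,DS}.

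\begin{corollary}\label{cor:class}
Let $\mathcal Q$ be any class of regular alternatives. For each $Q\in\mathcal Q$, let $r_Q$ be a gauge with $\log\log x=o(r_Q(x))$. The following are equivalent.
\begin{enumerate}
\item Some family of tests $\tau$ has $\Exc_b(\tau)\le(1+o(1))\,r_Q(b)$ under every $Q\in\mathcal Q$.
\item Some $e$-process $E$ has $\Reg_t(E)\le(1+o(1))\,r_Q(I(Q)t)$ under every $Q\in\mathcal Q$.
\item Some $e$-process $E$ has $\Exc_b(T(E))\le(1+o(1))\,r_Q(b)$ under every $Q\in\mathcal Q$.
\end{enumerate}
If $\tau$ satisfies statement 1, then its aggregate $M$ satisfies both 2 and 3.
\end{corollary}

At a single alternative we can compare $M$ with a competitor who knows both $Q$ and the horizon. Let $\Exc_b^*$ be the infimum of the excess over all tests of level $e^{-b}$, and let $\Reg_t^*$ be the infimum of the regret over all $t$-sample $e$-variables.

\begin{corollary}\label{cor:point}
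Let $Q$ be regular and let $r$ be a gauge with $\log\log x=o(r(x))$. Suppose that the tests are second-order optimal, meaning that $\Exc_b(\tau)\sim\Exc_b^*\sim r(b)$. Then their aggregate is second-order log-optimal:
\[
\Reg_t(M)\sim\Reg_t^*\sim r(It).
\]
\end{corollary}

\section{Conclusion}\label{sec:end}

For i.i.d.\ data, the correspondence between sequential tests and $e$-processes extends beyond the leading term. The excess of any family of tests becomes the regret of one aggregate, and for regular alternatives regret can be turned back into excess. Both conversions have coefficient one.

Several questions remain. We have not tried to optimize the terms $4\log r(t)$ and $\sqrt{\delta_t}\,r(t)$ in \eqref{eq:nonasym}. When the excess is $O(\log\log b)$, we do not claim that $M$ is optimal in each individual model; for a simple null and a simple alternative, the likelihood ratio has no regret at all. Finally, \eqref{eq:M} averages over all orderings of the data, and we do not know an efficiently computable aggregate with the same guarantee.

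\appendix

\section{Two examples on the limits of aggregation}

\begin{example}[Dependent data]\label{ex:dependent}
In this example only, the data are not i.i.d. They take values in $\{0,1,\dagger\}$. For $\theta\in\{0,1\}^{\NN}$, let $Q_\theta$ be the point mass at the sequence $\theta$. Under $P_\theta$, draw $\nu\in\NN$ with $P_\theta(\nu>t)=e^{-t}$, and set $X_t=\theta_t$ for $t<\nu$, $X_\nu=1-\theta_\nu$, and $X_t=\dagger$ for $t>\nu$. Let $\PP$ consist of all the $P_\theta$.

The test that rejects at time $b+1$ if $X_{b+1}\ne\dagger$ has level $e^{-b}$. With $I=1$, its excess is one under every $Q_\theta$.

Now let $E$ be any $e$-process. Under $P_\theta$, the time $\nu$ equals the stopping time $\inf\{t:X_t\ne\theta_t\}$. Truncating this time and passing to the limit gives
\[
\sum_{t\ge1}(e-1)e^{-t}\,E_t(\theta_1,\dots,\theta_{t-1},1-\theta_t)\le1 .
\]
Integrate over a sequence $\theta$ of fair coin flips. Changing the last bit preserves the law of $\theta_{1:t}$, so $\sum_te^{-t}E_t(\theta_{1:t})<\infty$ for almost every $\theta$. For each such $\theta$, we have $\Reg_t(E)\ge\log t$ under $Q_\theta$ for infinitely many $t$.
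\end{example}

\begin{example}[The iterated logarithm]\label{ex:loglog}
Fix $s\in(0,1)$. Let $\PP=\{N(\theta,1):\theta\in\mathbb R\}$, $Q_\mu=N(\mu,s^2)$ and $I=(s^2-1-\log s^2)/2$. Corenflos \cite[Theorem~1]{Corenflos} proves that
\[
\inf_E\ \max_{t\le T}\ \sup_{\mu\in\mathbb R}\bigl(It-\EE_{Q_\mu}[\log E_t]\bigr)=(1-s^2+o(1))\log\log T,
\]
where the infimum is over $e$-processes.

The residuals $Y_i=\sqrt{(i-1)/i}\,(X_i-\bar X_{i-1})$, $i\ge2$, are i.i.d.\ $N(0,1)$ under every null and i.i.d.\ $N(0,s^2)$ under every $Q_\mu$. Let $\tau_b$ be the first time their log-likelihood ratio reaches $b$. This test has level $e^{-b}$. The increments are at most $\log(1/s)$, so Wald's identity gives $I\,\EE_{Q_\mu}[\tau_b]\le b+I+\log(1/s)$ for all $\mu$. Thus \eqref{eq:H} holds with one constant gauge for all $\mu$. Since $s$ may be arbitrarily small, \eqref{eq:nonasym} becomes false if $\log\log t$ is multiplied by any constant below one.
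\end{example}

\section{Omitted Proofs for $e$-process validity}

\begin{proof}[Proof of Lemma~\ref{lem:stopped}]
Write $Z=h+\frac{k-\sigma}{m}g(X_{k+1:n})$ and $V=\frac nk\av Z_n$. Fix $P\in\PP$ and let $z=\EE_P[e^V]$. We must show that $z\le1$.

Let $J$ be the law of $X_{1:n}$ with density $e^V/z$ relative to $P$. It is exchangeable. Put $L_i=\EE_P[e^V/z\mid\FF_i]$ and $\psi_i=\psi_i(X_{1:i})=\log(L_i/L_{i-1})$. Each $\psi_i$ is bounded, and $e^{\psi_i}$ is the conditional $P$-density of $X_i$ given $\FF_{i-1}$ under $J$. We use the following consequence of Jensen's inequality, also in conditional form:
\begin{equation}\label{eq:gibbs}
\text{if } dJ'/dP'=e^{\psi}\text{ and }\EE_{P'}[e^f]\le1,\text{ then }\EE_{J'}[f]\le\EE_{J'}[\psi].
\end{equation}

Apply \eqref{eq:gibbs}, given $\FF_i$, to $f=\psi_i(X_{1:i-1},X_{i+1})$. Then condition on $\FF_{i-1}$ and exchange $X_i$ with $X_{i+1}$. This gives
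\[
\EE_J[\psi_{i+1}\mid\FF_{i-1}]\ge\EE_J[\psi_i(X_{1:i-1},X_{i+1})\mid\FF_{i-1}]=\EE_J[\psi_i\mid\FF_{i-1}].
\]
Hence, for each $t<n$, the sequence $\EE_J[\psi_i\mid\FF_t]$, $i=t+1,\dots,n$, is nondecreasing. Let $Y_t$ be its average. Deleting the first term cannot decrease the average, so $\EE_J[Y_{t+1}\mid\FF_t]\ge Y_t$ for $t<k$. Optional stopping gives $\EE_J[Y_\sigma]\ge Y_0$. Moreover,
\[
nY_0=\EE_J[\log L_n]=\EE_J[V]-\log z .
\]

We now bound the two parts of $Z$. On $\FF_\sigma$, the density of $J$ is $L_\sigma$. By \eqref{eq:gibbs},
\[
\EE_J[h]\le\EE_J[\log L_\sigma]=nY_0-\EE_J[(n-\sigma)Y_\sigma].
\]
For $t\le k$, exchangeability, \eqref{eq:gibbs} and the monotonicity above give
\[
\EE_J[g(X_{k+1:n})\mid\FF_t]=\EE_J[g(X_{t+1:t+m})\mid\FF_t]\le\sum_{i=t+1}^{t+m}\EE_J[\psi_i\mid\FF_t]\le mY_t .
\]
So the second part of $Z$ has $J$-mean at most $\EE_J[(k-\sigma)Y_\sigma]$. Adding the two bounds,
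\[
\EE_J[Z]\le nY_0-m\,\EE_J[Y_\sigma]\le kY_0 .
\]
Since $J$ is exchangeable, $\EE_J[V]=\frac nk\EE_J[Z]\le nY_0=\EE_J[V]-\log z$. Therefore $z\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
Fix $P\in\PP$ and write $G_t=\exp(\frac tn\av g_t-1)$. Adding a nonnegative constant to $g$ only increases $G$, so we may assume $\EE_P[e^g]=1$. For $1\le j\le n$ put
\[
\phi_j(X_{1:j})=\log\EE_P[e^g\mid\FF_j]-\log\EE_P[e^g\mid\FF_{j-1}],
\]
where the conditional expectations are computed by integrating out the later coordinates. Then $\sum_j\phi_j=g$, and $e^{\phi_j}$ has $P$-integral one in its last argument. For $t\ge n$ define
\[
\log R_t=g(X_{1:n})+\sum_{i=n+1}^t\frac1n\sum_{j=1}^n\phi_j(X_{i-j+1:i}).
\]
By convexity of the exponential, $(R_t)_{t\ge n}$ is a $P$-supermartingale with $\EE_P[R_n]=1$. Averaging over orderings gives
\[
\av{\log R_t}_t=\av g_t+\frac{t-n}{n}\sum_j\av{\phi_j}_t=\frac tn\av g_t .
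\]

Let $\sigma$ be a finite stopping time. For $t\ge n$ put $s_t=\av{\ind{\sigma=t}}_t$ and $A_t=s_n+\dots+s_t$, with $A_{n-1}=0$. Then $\av{A_t}_t=\av{\ind{n\le\sigma\le t}}_t\le1$. Both $s_t$ and $G_t$ are symmetric in $X_{1:t}$, so exchangeability and Jensen's inequality give
\[
\EE_P[\ind{\sigma=t}G_t]=\EE_P[s_tG_t]\le\EE_P\bigl[s_t\av{e^{-A_t}R_t}_t\bigr]=\EE_P[s_te^{-A_t}R_t].
\]
Now $s_te^{-A_t}\le e^{-A_{t-1}}-e^{-A_t}$. Also $\EE_P[e^{-A_{t-1}}R_t]\le\EE_P[e^{-A_{t-1}}R_{t-1}]$ for $t>n$, because $A_{t-1}$ is $\FF_{t-1}$-measurable. The sum over $t\ge n$ therefore telescopes and is at most $\EE_P[R_n]=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
Fix $P\in\PP$. Successive runs of $\tau_a$ use fresh observations, so $P(N_j\ge i)\le e^{-ai}$. As $0\le N_j\le a^2$, we get $\EE_P[e^{aN_j}]\le a^2+1\le e^a$. The blocks are independent, so $F_k$ is a $k$-score and $P(F_k\ge b)\le e^{-b}$. It follows that
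\[
\EE_P[e^{h_{k,b}}]\le\tfrac13\bigl(1+e^b\cdot2e^{-b}\bigr)=1 .
\]
Moreover, $h_{k,b}$ is $\FF_\sigma$-measurable for $\sigma=\tau_b\wedge k$, and $k-\sigma=(k-\tau_b)^+$.

By Lemma~\ref{lem:stopped}, if $g_m$ is an $m$-score, then $\frac{k+m}{k}\av{Z_{k,m,b}}_{k+m}$ is a $(k+m)$-score. Induction in \eqref{eq:g} now shows that every $g_n$ is an $n$-score. By Lemma~\ref{lem:extend}, each process
\begin{equation}\label{eq:component}
\ind{t\ge k+m}\exp\Bigl(\frac tk\av{Z_{k,m,b}}_t-1\Bigr)
\end{equation}
is an $e$-process. Finally, the weights $w$ sum to at most $\sum_{k\ge17}1/(k\log k\,(\log\log k)^2)\le1/\log\log16<1$.
\end{proof}

\section{Omitted Proofs for the Aggregation Theorem}

In this appendix, $C$ denotes a positive constant that may change from line to line. Under \eqref{eq:H}, both $C$ and the meaning of ``large'' depend only on $(I,r,b_0)$, unless $p$ is said to be fixed. With $a=\lfloor k^{1/7}\rfloor$, put $\kappa_k:=(2I+3)\,r(a)/a$, which tends to zero.

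\begin{lemma}\label{lem:block}
Assume \eqref{eq:H}. For all large $k$ and $m$, and all integers $b$ with $b_0\le b\le(I-\kappa_k)k$,
\begin{align}
Q(F_k<b)&\le\exp(-2k^{1/7}),\label{eq:late}\\
Ik-\EE_Q[Z_{k,m,b}]&\le r(b)+C+C\,(Ik-b)\,\frac{r(m)}{m}.\label{eq:block}
\end{align}
\end{lemma}

\begin{proof}
\emph{The deadline.} Take $k$ so large that $a\ge b_0$. Extend block $j$ to an infinite i.i.d.\ sequence. The first $N_j+1$ runs of $\tau_a$ have total length greater than $a^2$, so Wald's identity gives
\[
\EE_Q[N_j+1]\ge\frac{a^2}{\EE_Q[\tau_a]}\ge\frac{Ia^2}{a+r(a)}\ge I(a-r(a)).
\]
Hence $\EE_Q[a(N_j-1)]\ge Ia^2-(Ir(a)+2)a$. Summing over blocks, and using $a^3\le k$ and $r\ge1$,
\[
\EE_Q[F_k]\ge I(k-a^2)-(Ir(a)+2)\frac ka\ge(I-\kappa_k)k+\frac ka .
\]
The sum $F_k$ has at most $k/a^2$ independent terms, each with range at most $a^3$. By Hoeffding's inequality, it falls $k/a$ below its mean with probability at most $\exp(-2k/a^6)$. This proves \eqref{eq:late}. Since $b\le Ik$, it also gives $\EE_Q[h_{k,b}]\ge b-C$.

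\emph{The unused observations.} By independence,
\begin{equation}\label{eq:EZ}
\EE_Q[Z_{k,m,b}]=\EE_Q[h_{k,b}]+\EE_Q[(k-\tau_b)^+]\,\frac{\EE_Q[g_m]}{m}.
\end{equation}
Let $d_m=(Im-\EE_Q[g_m])^+$ and $u=(k-(b+r(b))/I)^+$. Then $u\le k-b/I$, and $\EE_Q[(k-\tau_b)^+]\ge u$ by \eqref{eq:H}. Provided that $\EE_Q[g_m]\ge0$, the last term of \eqref{eq:EZ} is at least $uI-ud_m/m$, and so
\begin{equation}\label{eq:rec}
Ik-\EE_Q[Z_{k,m,b}]\le r(b)+C+(k-b/I)\,\frac{d_m}{m}.
\end{equation}
It remains to show that $\EE_Q[g_n]\ge0$ for large $n$ and that $d_n\le Cr(n)$.

\emph{The recursion.} Let $k=\lceil n/2\rceil$ and $m=\lfloor n/2\rfloor$, and let $\mathcal B$ be the set of integers in $[0.9Ik,\,0.95Ik]$. For large $n$, every $b\in\mathcal B$ satisfies $b_0\le b\le\min\{k^2,(I-\kappa_k)k\}$, and $\sum_{b\in\mathcal B}v_k(b)\ge1/C$. Keep only these terms in \eqref{eq:g} and apply Jensen's inequality. This gives
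\[
\EE_Q[g_n]\ge\frac nk\min_{b\in\mathcal B}\EE_Q[Z_{k,m,b}]-C .
\]
Since $g_m\ge-\log2$ and $k\le2m$, \eqref{eq:EZ} shows that the minimum is at least $0.9Ik-C$. Thus $\EE_Q[g_n]\ge0$ for large $n$.

For large $n$ we may therefore insert \eqref{eq:rec} into the last display. Using $k-b/I\le0.1k$, $n/k\le2$ and $n/m\le3$, we obtain
\[
d_n\le Cr(n)+0.3\,d_{\lfloor n/2\rfloor}.
\]
For the finitely many remaining $n$, we have $d_n\le In+\log2\le C$. As $r$ is nondecreasing and at least one, induction gives $d_n\le Cr(n)$ with a larger constant. Now \eqref{eq:rec} yields \eqref{eq:block}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anchor}]
Let $\mathcal G$ be the set of integer triples $(k,m,b)$ with
\[
n-\frac{2n}{p}\le k\le n-\frac np,\qquad \frac{n}{2p}\le m\le\frac np,\qquad 0\le(I-\kappa_k)k-b\le\frac{In}{p^2}.
\]
Let $n$ be large and $4\le p\le n^{1/3}$. Every triple in $\mathcal G$ then has $k\ge n/2$, $n^{2/3}/2\le m\le k$, $k+m\le n$ and $b_0\le b\le Ik\le k^2$. So it appears in \eqref{eq:M} for all $t\ge n$, and Lemma~\ref{lem:block} applies to it.

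There are at least $n^3/(Cp^4)$ such triples, and each has weight at least $1/(Cn^3\log n\,(\log\log n)^2)$. Their total weight $w(\mathcal G)$ thus satisfies
\[
\log\frac1{w(\mathcal G)}\le\Lambda(n)+4\log p+C .
\]
Define
\[
V:=\sum_{(k,m,b)\in\mathcal G}\frac{w(k,m,b)}{w(\mathcal G)}\,\frac nk\av{Z_{k,m,b}}_n-1 .
\]
By convexity, $e^V$ is at most a weighted average of the $e$-processes \eqref{eq:component} at time $n$. Hence $V$ is an $n$-score.

We first prove statement 1. On $\mathcal G$ we have $\kappa_k\le C\delta_n$, so $Ik-b\le Cn(\delta_n+p^{-2})$. Also $r(m)/m\le2p\,r(n)/n$ and $r(b)\le r(In)$. By \eqref{eq:block},
\[
Ik-\EE_Q[Z_{k,m,b}]\le r(In)+C+C(p\delta_n+1/p)\,r(n).
\]
Multiply by $n/k\le1+4/p$, use $r(In)\le Cr(n)$, and average over $\mathcal G$.

For statement 2, keep only the terms of $\mathcal G$ in \eqref{eq:M}. Jensen's inequality gives
\[
\log M_t\ge\log\frac{w(\mathcal G)}{2}+\frac tn\av{V+1}_t-1\ge\log\frac{w(\mathcal G)}{2}+\frac tn\av V_t .
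\]

For statement 3, fix $p$. On $\mathcal G$ we have $k/m\le2p$, and therefore
\[
Z_{k,m,b}\ge b-Ik\,\ind{F_k<b}-\log3-2p\log2,\qquad \frac bk\ge I-\kappa_k-\frac{I}{2p}.
\]
Let $\zeta\in[0,1]$ be the weighted average of $\av{\ind{F_k<b}}_n$ over $\mathcal G$. Then $V/(In)\ge1-1/(2p)-\zeta-o(1)$, with a deterministic $o(1)$. For large $n$ this is at least $-1$, and it is below $1-1/p$ only if $\zeta>1/(4p)$. By \eqref{eq:late} and Markov's inequality, the latter event has probability at most $4p\exp(-2(n/2)^{1/7})$, which is eventually below $n^{-6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part 1, take $n=t$ and $p=4\min\{r(t),\delta_t^{-1/2}\}$ in Proposition~\ref{prop:anchor}. For large $t$ we have $t^{-1/7}\le\delta_t\le1$, so $4\le p\le t^{1/3}$. This choice gives
\[
(1/p+p\delta_t)\,r(t)\le1+5\sqrt{\delta_t}\,r(t),\qquad \log p\le\log r(t)+\log4 .
\]
Statements 1 and 2 of the proposition now yield \eqref{eq:nonasym} for large $t$. The remaining $t$ are absorbed into $C$, because $M_t\ge1/2$. Since $\delta_t\to0$ and $r(t)\le Cr(It)$, all terms of \eqref{eq:nonasym} other than $r(It)+\log\log t$ are of smaller order than this sum. This proves \eqref{eq:main}.

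For part 2, suppose first that $\limsup_b\EE_Q[\tau_b]/b\le1/I$. Choose $b_0$ such that $\EE_Q[\tau_b]<\infty$ for $b\ge b_0$. For each $\eta>0$, the number $c_\eta=1+\sup_{b\ge b_0}(\Exc_b(\tau)-\eta b)^+$ is finite. Hence $r(x)=\inf_{\eta>0}(\eta x+c_\eta)$ is a gauge for which \eqref{eq:H} holds. By Proposition~\ref{prop:anchor} and the strong law for $U$-statistics, almost surely
\[
\liminf_{t\to\infty}\frac{\log M_t}{t}\ge\sup_{n}\frac{\EE_Q[V_{n,4}]}{n}\ge I,
\]
where the supremum is over large $n$.

Suppose instead that $\tau_b/b\to1/I$ in probability. Fix $\eta>0$ and take $k=m=\lceil(1+\eta)b/I\rceil$. For large $b$ this triple appears in \eqref{eq:M}, so almost surely
\[
\liminf_{t\to\infty}\frac{\log M_t}{t}\ge\frac{\EE_Q[Z_{k,k,b}]}{k}\ge\frac{b\,Q(\tau_b\le k)-\log6}{k}.
\]
Let $b\to\infty$, and then let $\eta\downarrow0$ along a sequence.

Finally, let $P\in\PP$ have $\KL(Q\|P)<\infty$, and let $S_t$ be the log-likelihood ratio of $Q$ to $P$ on $\FF_t$. Then $\EE_Q[M_te^{-S_t}]\le\EE_P[M_t]\le1$. By Markov's inequality and the Borel--Cantelli lemma, $\log M_t\le S_t+2\log t$ eventually. So $\limsup_tt^{-1}\log M_t\le\KL(Q\|P)$ almost surely. Taking a minimizing sequence of nulls completes the proof.
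\end{proof}

\section{Omitted Proofs for the Optimality Results}

Throughout this appendix, $\lambda=\log(dQ/dP_*)$ and $S_t=\sum_{i\le t}\lambda(X_i)$, so that $\EE_Q[S_t]=It$. Every $t$-sample $e-$variable $E_t$ satisfies
\begin{equation}\label{eq:change}
\EE_Q[E_te^{-S_t}]\le\EE_{P_*}[E_t]\le1 .
\end{equation}
In particular, regrets are nonnegative, and $Q(\log E_t-S_t>x)\le e^{-x}$.

\begin{proof}[Proof of Proposition~\ref{prop:wait}]
By monotone convergence, $E_\infty=\lim_tE_t$ has $\EE_{P_*}[E_\infty]\le1$.

Fix $c>0$ and let $A_t=\{S_t\ge\max_{0\le s\le t}S_s-c\}$. Since $\EE_Q[e^{-\lambda}]\le1$, Ville's inequality for the time-reversed walk gives $Q(A_t)\ge1-e^{-c}$. Under $P_*$ we have $S_t\to-\infty$ almost surely. So there is $j_0$ such that the events
\[
D_t=\Bigl\{\sum_{i=t+1}^{t+j}\lambda(X_i)<-c\text{ for all }j\ge j_0\Bigr\}
\]
have $P_*$-probability at least $1/2$. Each $D_t$ is independent of $\FF_t$. On $A_t\cap D_t$, the event $A_{t+j}$ fails for every $j\ge j_0$. A path therefore lies in at most $j_0$ of the events $A_t\cap D_t$, and
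\[
\sum_t\EE_Q[E_te^{-S_t}\mathbf 1_{A_t}]\le\sum_t\EE_{P_*}[E_t\mathbf 1_{A_t}]\le2\sum_t\EE_{P_*}[E_\infty\mathbf 1_{A_t\cap D_t}]\le2j_0 .
\]
Thus the $t$th term on the left is at most $1/t$ for infinitely many $t$. For these $t$, \eqref{eq:change} shows that $E_te^{-S_t}(t\mathbf 1_{A_t}+\mathbf 1_{A_t^c})$ has $Q$-mean at most $2$. Jensen's inequality gives $\Reg_t(E)\ge(1-e^{-c})\log t-\log2$. Since $c$ is arbitrary, the first claim follows.

For the second claim, write $T_b=T_b(E)$. We have $\sum_be^bP_*(T_b<\infty)\le2\,\EE_{P_*}[E_\infty]\le2$, so $P_*(T_b<\infty)\le e^{-b}/b$ for infinitely many $b$. If $\EE_Q[T_b]<\infty$, then Jensen's inequality and Wald's identity give
\[
P_*(T_b<\infty)\ge\EE_Q[e^{-S_{T_b}}]\ge e^{-I\,\EE_Q[T_b]}.
\]
Hence $\Exc_b(T(E))\ge\log b$ for infinitely many $b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:passage}]
Put $U_t=\av V_t/n$, $d=In-\EE_Q[V]$ and $B=\{V<(1-\varepsilon)In\}$. We start from
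\[
\EE_Q[T]\le n+1+\sum_{t>n}Q(tU_t<\beta).
\]

\emph{Times after $8n$.} We have $V/n\ge I/2-\frac32I\mathbf 1_B$. If $t>8n$ and $tU_t<\beta$, then $U_t<I/4$, and hence $\av{\mathbf 1_B}_t>1/6$. Let $j=\lfloor t/n\rfloor$. Following \cite{Hoeffding}, write $j\av{\mathbf 1_B}_t$ as the average, over orderings, of a sum of $j$ independent copies of $\mathbf 1_B$. Jensen's inequality gives
\[
\EE_Q\bigl[n^{6j\av{\mathbf 1_B}_t}\bigr]\le(1+n^6Q(B))^j\le2^j .
\]
Therefore $Q(tU_t<\beta)\le(2/n)^j$, and these times contribute at most $n\sum_{j\ge8}(2/n)^j\le1$.

\emph{Times up to $8n$.} Let $f(u)=\beta/u$ for $u\ge\beta/(8n)$, and extend $f$ to the left by its tangent line. Then $f$ is convex and decreasing, and $f(-I)\le80n$. Put $\Phi_t=\EE_Q[(f(U_t)-t)^+]$. For $n<t\le8n$, the event $tU_t<\beta$ implies $f(U_t)>t$, so
\[
Q(tU_t<\beta)\le\EE_Q[(f(U_t)-t+1)^+]-\Phi_t\le\Phi_{t-1}-\Phi_t .
\]
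The last step is Jensen's inequality, since $U_t=\av{U_{t-1}}_t$. The sum over these times is at most $\Phi_n$, and $\Phi_n\le\EE_Q[(f(V/n)-n)^+]$ by Jensen's inequality again. Altogether,
\begin{equation}\label{eq:extrapolate}
\EE_Q[T]\le2+\EE_Q\bigl[\max\{n,f(V/n)\}\bigr].
\end{equation}

\emph{Expansion.} Let $y=1-V/(In)$ and $y'=\max\{y,-\eta\}$. Outside $B$ we have $y\le\varepsilon\le1/2$, and
\[
\frac I\beta\max\{n,f(V/n)\}=\frac1{1-y'}\le1+y'+2y'^2 .
\]
On $B$ the left side is at most $80$ and $y>0$. Since $y'\le y+(y^-)^2/(4\eta)$, in both cases
\begin{equation}\label{eq:expand}
\frac I\beta\max\{n,f(V/n)\}\le1+y+\frac{3(y^-)^2}{\eta}+2\min\{y^+,\varepsilon\}^2+80\,\mathbf 1_B .
\end{equation}
Write $y=\xi+\Delta/(In)$, where $\xi=1-S_n/(In)$ and $\Delta=S_n-V$. Regularity gives $\EE_Q[\xi^2]\le C_Q/n$. By \eqref{eq:change}, $\EE_Q[\Delta^-]\le1$ and $\EE_Q[(\Delta^-)^2]\le2$. As $\EE_Q[\Delta]=d$, we also have $\EE_Q[\Delta^+]\le d+1$. Consequently,
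\[
\EE_Q[y]=\frac d{In},\qquad \EE_Q[(y^-)^2]\le\frac{C_Q}{n},\qquad
\EE_Q\bigl[\min\{y^+,\varepsilon\}^2\bigr]\le2\EE_Q[\xi^2]+\frac{2\varepsilon(d+1)}{In}.
\]
So the right side of \eqref{eq:expand} has mean at most $1+(1+4\varepsilon)d/(In)+C_Q/(\eta n)$. Multiply by $\beta=(1+\eta)In$ and use \eqref{eq:extrapolate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Fix $p\ge4$. For large $b$, let $n=\lfloor b/((1+1/p)I)\rfloor$, $V=V_{n,p}$ and $\beta=b+\Lambda(n)+4\log p+C$, with $C$ as in Proposition~\ref{prop:anchor}. Then $\beta=(1+\eta)In$ for some $\eta\in[1/p,2/p]$.

By statement 2 of that proposition, $T_b(M)$ is at most the time $T$ of Lemma~\ref{lem:passage}. By statement 3, the lemma applies with $\varepsilon=1/p$. By statement 1, once $\delta_n\le p^{-2}$ we have $In-\EE_Q[V]\le(1+C'/p)\,r(b)+C'$, where $C'$ does not depend on $p$. Hence
\[
\Exc_b(T(M))\le(1+2/p)(1+4/p)(1+C'/p)\,r(b)+\Lambda(n)+O(1).
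\]
Since $\Lambda(n)\sim\log\log b$, the result follows on letting $b\to\infty$ and then $p\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $u_n=\log\bigl((1+\min\{E_n,e^{n^2}\})/2\bigr)$. This is an $n$-score with values in $[-1,n^2]$. Let $F_n'$ be the sum of $u_s$ over $\lfloor n/s\rfloor$ consecutive blocks of length $s=\lfloor n^{1/4}\rfloor$. Then
\[
V_n:=\log\frac{e^{u_n}+e^{F_n'}}{2}
\]
is an $n$-score with $V_n\ge-\log4$. Enumerate the positive rationals as $q_1,q_2,\dots$, put $n_i=\lceil q_ib\rceil$, and define
\[
\tau_b':=\min_{i\ge1}\ \inf\Bigl\{t\ge n_i:\frac t{n_i}\av{V_{n_i}}_t\ge b+i+1\Bigr\}.
\]
By Lemma~\ref{lem:extend} and Ville's inequality, $\tau'_b$ has level at most $\sum_ie^{-b-i}\le e^{-b}$.

Now let $Q$ be regular with $\Reg_n(E)=o(n)$. By \eqref{eq:change},
\[
\EE_Q[(\log E_n-n^2)^+]\le1+\EE_Q[(S_n-n^2)^+]\le1+\frac{\EE_Q[S_n^2]}{4n^2}=O(1).
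\]
So both $In-\EE_Q[u_n]$ and $In-\EE_Q[V_n]$ are at most $\Reg_n(E)+O(1)$. In particular, $\EE_Q[F_n']\ge(I-o(1))n$.

Choose $\varepsilon\in(0,1/2]$ with $(1+\varepsilon)(1+4\varepsilon)\le1+\gamma$. Since $V_n\ge F_n'-\log2$, Hoeffding's inequality gives, for some $c>0$ and all large $n$,
\[
Q(V_n<(1-\varepsilon)In)\le\exp(-cn/s^3)\le n^{-6}.
\]
Fix $i$ with $1<1/(Iq_i)<1+\varepsilon$, and set $q=q_i$. Then $b+i+1=(1+\eta)In_i$, where $\eta$ converges to a limit in $(0,\varepsilon)$ as $b\to\infty$. Lemma~\ref{lem:passage}, applied to $V_{n_i}$, gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
Assume statement 1. For each $Q\in\mathcal Q$ and $\gamma>0$, \eqref{eq:H} holds with the gauge $(1+\gamma)r_Q$ and some $b_0$. The aggregate $M$ depends on neither $Q$ nor $\gamma$, so Theorems~\ref{thm:main} and~\ref{thm:threshold} show that it satisfies statements 2 and 3. Statement 3 implies statement 1 by Ville's inequality. Statement 2 implies statement 1 by Theorem~\ref{thm:converse}, because $r_Q$ is nondecreasing, $I\lceil qb\rceil\le b$ for large $b$, and $\gamma$ is arbitrary.
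\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:point}]
Theorem~\ref{thm:main}, applied with the gauges $(1+\gamma)r$, gives $\Reg_t^*\le\Reg_t(M)\le(1+o(1))\,r(It)$.

For the reverse bound, choose $e$-variables $E_n$ with $\Reg_n(E)\le\Reg_n^*+1$, which is $o(n)$. Fix $\gamma>0$ and let $q$ be given by Theorem~\ref{thm:converse}. For each $t$ put $b=\lceil t/q\rceil$. Then $b\ge It$ and $t\le\lceil qb\rceil\le t+q+1$. An $e$-variable may ignore observations, so $\Reg^*_{\lceil qb\rceil}\le\Reg_t^*+I(q+1)$. Therefore
\[
(1-o(1))\,r(It)\le\Exc_b^*\le\Exc_b(\tau')\le(1+\gamma)\Reg_t^*+O(1).
\]
Since $r$ is unbounded and $\gamma$ is arbitrary, $\liminf_t\Reg_t^*/r(It)\ge1$.
\end{proof}

\end{document}
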